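# The Scaling Limit of the Largest Angle Path Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest angle path distance (LAPD) compares two $d$-simplices spanned by data points through the sharpest bend on the flattest chain of simplices joining them. It was designed for multi-manifold clustering, and existing theory bounds it for two linear manifolds with small bounded noise. This article determines its exact large-sample limit when the simplices are a sparse random subset of the well-shaped ones. The result holds in all dimensions, for every positive continuous density vanishing at infinity. After rescaling, the LAPD dendrogram converges to the cluster tree of a function on the space of affine $d$-planes. This function is the critical value of an explicit branching process and is controlled by a local Radon transform of the density. The limit describes what the denoising step removes. For curved manifolds with small Gaussian noise and any proportion of clutter, it also gives a necessary and sufficient condition: LAPD separates the manifolds if and only if no two of them have a common tangent plane.

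**Keywords:** path-based metric, multi-manifold clustering, cluster tree, percolation, Radon transform

## 1. Introduction

A basic question about a clustering method is which feature of the sampling distribution it estimates. For methods built on Euclidean paths there are good answers. Single linkage, whose metric is the longest leg path distance (Little et al., 2020), is governed by the tree of components of the level sets of the density (Hartigan, 1981; Penrose, 1995). Power-weighted shortest paths converge to a conformal metric (Hwang et al., 2016). These limits explain both the successes and the failures of the methods.

Multi-manifold clustering (MMC) asks for clusters that may cross, so level sets of the density cannot describe it. Guarantees are known for local linear approximation (Arias-Castro et al., 2011), local PCA (Arias-Castro et al., 2017) and collinearity hypergraphs (Alaluusua et al., 2025). Angle-constrained graph Laplacians have known spectral limits (García Trillos et al., 2023; Chen and Li, 2026). All of these results assume that the clusters lie on or near manifolds.

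Chen, Little and Narayan (2025) proposed to run single linkage on simplices, with dihedral angles as edge weights. They call the resulting metric LAPD. For two linear manifolds with noise level $\tau$ and simplex size $e$, they bound the within-manifold distance above by order $\tau/e$ and the between-manifold distance below by order $(ne^d)^{-1}$. After a denoising step the lower bound becomes a quarter of the intersection angle. Their key volume estimate is argued informally in the noisy case, and curvature is left open. These bounds do not identify the true size of LAPD or the object it estimates.

We identify both. For two typical simplices lying in planes $P_1,P_2$, the rescaled LAPD converges in law to
$$\max\Big\{\xi_1,\ \xi_2,\ \inf_{\gamma:P_1\to P_2}\ \max_{Q\in\gamma}\lambda(Q)\Big\}.$$
Here $\xi_1,\xi_2$ are independent local terms, $\gamma$ runs over continuous paths of affine $d$-planes, and $\lambda(Q)$ is a percolation threshold depending only on the density along $Q$. The threshold is small when $Q$ carries much mass. LAPD thus estimates a cluster tree in the parameter space of the Hough transform (see Goldenshluger and Zeevi, 2004), although it never counts points near a plane. We deduce a description of the denoising step and an exact criterion for solving MMC.

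The closest probabilistic work is line-of-sight percolation (Bollobás et al., 2009). There too the local limit is a branching process built from continuum percolation clusters, and it is confined to a bounded region by a symmetry argument. Components of simplices joined along facets have been studied without geometry by Bollobás and Riordan (2009), Cooley et al. (2018) and Dhara and Kang (2026), and without angle constraints by Hirsch and Valesin (2022). Our subcritical estimate adapts an argument of Vanneuville (2023). Our sprinkling step follows Ajtai et al. (1982) and Alon et al. (2004). The main new difficulties are that the threshold varies from plane to plane, and that a chain of simplices can pivot about one face forever, so that the branching process has no uniform mixing property.

Section 2 fixes the model, Section 3 constructs the limit, and Section 4 states the results. Section 5 lists what remains open. The longer proofs are in the appendices.

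## 2. Problem Setup and Method Overview

Fix $1\le d<D$ and write $b=D-d$. Fix $e>0$ and $q,r_0\in(0,1)$. A $d$-simplex is *valid* if its edge lengths lie in $[e,e/q]$ and its volume is at least $r_0$ times that of the regular simplex with edge $e$. It is *strictly valid* if all these inequalities are strict.

**Assumption 1 (Sampling).** The set $X$ consists of $n$ i.i.d. points in $\mathbb R^D$ whose density $f$ is positive, continuous and tends to $0$ at infinity.

**Assumption 2 (Sparse simplex set).** Each valid simplex with vertices in $X$ is placed in $S$ independently with probability $p=p_n$, where $p\log n\to0$ and $np/(\log n)^{2b}\to\infty$.

There are of order $n^{d+1}$ valid simplices, so a scalable method keeps a vanishing fraction of them. Chen et al. (2025) choose this fraction by a nearest neighbor rule. We choose it at random, as is common for multiway affinities (Chen and Lerman, 2009). For $d=1$, Assumption 2 allows $|S|$ to be quasi-linear in $n$.

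Two simplices that share a facet (a set of $d$ vertices) have a dihedral angle $\theta\in[0,\pi]$. The graph $\mathcal G_S$ joins them with one of two weights:
$$W^1=\pi-\theta\quad(\text{no edge if }\theta<\pi/2),\qquad W^2=\min\{\theta,\pi-\theta\}.$$
Our results hold for either choice $W$. The distance $\mathrm{LAPD}(\Delta,\Delta')$ is the minimum, over paths from $\Delta$ to $\Delta'$ in $\mathcal G_S$, of the largest weight on the path.

The relevant scale of angles is
$$\varepsilon=(np)^{-1/b},\qquad\text{so that }\varepsilon\log^2n\to0 .$$
Let $\mathcal G_S(s)$ be the subgraph of edges of weight at most $s\varepsilon$, and let $C_s(\Delta)$ be the component of $\Delta$ in it.

A *plane* means an affine $d$-plane, and $P_\Delta$ is the plane spanned by $\Delta$. The planes form a manifold $\mathbb A$ of dimension $b(d+1)$. We give it the Riemannian distance induced by the embedding $P\mapsto(\Pi_P,o_P)$, where $\Pi_P$ is the projection onto the direction of $P$ and $o_P$ is the point of $P$ nearest the origin. If adjacent simplices share a vertex $x$, rotation about their common facet gives
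$$\operatorname{dist}(P_\Delta,P_{\Delta'})\le C(1+\|x\|)\,W(\Delta,\Delta').\tag{1}$$
Throughout, $c$ and $C$ are positive constants whose values may change.

A step in $\mathcal G_S(s)$ moves a vertex by a distance of order $e$ but barely moves the plane. A component can therefore grow near a plane only if a branching process living on that plane is supercritical. We show that large components fill out exactly the connected regions of supercritical planes.

## 3. The Limiting Construction

### 3.1 The Tree of Books

Let $g$ be a positive continuous function on $\mathbb R^d$ vanishing at infinity. A *lifted simplex* is a set $\Delta$ of $d+1$ points $(y,w)\in\mathbb R^d\times\mathbb R^b$ whose first coordinates, its *base*, form a valid simplex. It lies on the graph of a unique affine map $A_\Delta:\mathbb R^d\to\mathbb R^b$. Two lifted simplices sharing a facet are joined with weight $\|\nabla A_\Delta-\nabla A_{\Delta'}\|$. For $W^1$ they are joined only if their bases lie on opposite sides of the common facet.

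The *book* on a facet $F$ is a Poisson process of apexes $(y,w)$ with intensity $g(y)\,dy\,dw$, restricted to those that complete $F$ to a lifted simplex. These simplices are its *pages*. Starting from a root $\Delta$, attach an independent book to each facet of $\Delta$, then to each new facet, and so on. We call the resulting weighted graph the *tree of books*. Its *level $s$* is the subgraph of edges of weight at most $s$.

Let $h_F$ be the signed distance in $\mathbb R^d$ to the hyperplane through the base of $F\subset\Delta$. A page on $F$ has affine map $A_\Delta+h_F(\cdot)u$ for some $u\in\mathbb R^b$. The pairs $(y,u)$ form a Poisson process with intensity
$$\nu_F(dy)\,du,\qquad \nu_F(dy)=g(y)\,|h_F(y)|^b\,\mathbf 1\{y\text{ is a valid apex}\}\,dy,\tag{2}$$
and the weight between two pages is $\|u-u'\|$. Each book is thus a random geometric graph in $\mathbb R^b$, bipartite in the case of $W^1$. Its law depends only on the base. Multiplying $g$ by $t$ has the same effect as multiplying $s$ by $t^{1/b}$.

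### 3.2 Threshold and Cluster Tree

For a plane $P$, identify $P$ isometrically with $\mathbb R^d$ and take $g=f|_P$.

**Definition (Escape level, threshold, merge height).** For a valid $\Delta\subset P$, let $\xi(\Delta)$ be the infimum of the levels at which the root $\Delta$ lies in an infinite component of its tree of books. Set
$$\lambda(P)=\inf\{s:\ \mathbb P(\xi(\Delta)<s)>0\text{ for some valid }\Delta\subset P\},$$
$$\Lambda(P,P')=\inf_{\gamma}\ \sup_{Q\in\gamma}\lambda(Q),$$
where $\gamma$ ranges over continuous paths from $P$ to $P'$ in $\mathbb A$. We define $\lambda(g)$ in the same way.

Clearly $\xi(\Delta)\ge\lambda(P_\Delta)$ almost surely. As an illustration, take $d=b=1$, the weight $W^2$ and a constant $g$. A book is then a Poisson process on the line with rate $a=ge^2(q^{-2}-1)$. The mean offspring is $2(\exp(sa)-1)$, so $\lambda=\log(3/2)/a$. The same constant $\log(3/2)$ appears in Bollobás et al. (2009).

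## 4. Main Results

Assumptions 1 and 2 hold throughout. Let $\Delta_1,\Delta_2,\dots$ be drawn independently and uniformly from $S$. Let $\Gamma_1,\Gamma_2,\dots$ be independent simplices, each formed by $d+1$ independent points of density $f$ conditioned to be valid. Let $\xi_i=\xi(\Gamma_i)$, using independent trees of books.

We first compare $\lambda$ with a local Radon transform. Define
$$\rho(P)=\sup_{x\in P}\int_{P\cap B(x,e)}f,\qquad \rho_-(P)=e^d\sup_{x\in P}\ \inf_{P\cap B(x,3e/q)}f .$$

**Proposition 1 (Threshold function).** The function $\lambda$ is continuous on $\mathbb A$, and
$$c\,e^{-1}\rho(P)^{-1/b}\le\lambda(P)\le C\,e^{-1}\rho_-(P)^{-1/b},$$
with constants depending only on $d,D,q,r_0$. For $W^2$ and $b\ge2$, the upper bound holds with $\rho$ in place of $\rho_-$.

*Proof.* See Appendix E. ∎

It follows that $\Lambda$ is continuous, and that $\Lambda(P,P')<s$ exactly when $P$ and $P'$ lie in the same component of $\{\lambda<s\}$. The next two theorems match these components with the large components of $\mathcal G_S(s)$.

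**Theorem 2 (LAPD upper bound).** Suppose $s$ is not an atom of $\xi_1$, and let $\mathcal K\subset\{\lambda<s\}$ be compact and connected. Then
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(P_{\Delta_i}\in\mathcal K\text{ and }|C_s(\Delta_i)|\ge K\text{ for }i=1,2,\ \ \mathrm{LAPD}(\Delta_1,\Delta_2)>s\varepsilon\big)=0 .$$

*Proof.* See Appendix C. ∎

**Theorem 3 (LAPD lower bound).** For $0<s<s'$ there are $C,r>0$ such that the following holds with probability tending to $1$. Every component of $\mathcal G_S(s)$ with more than $C\log n$ simplices is contained in $B(0,C\log n)$. Its planes are at distance at least $r$ from $\{\lambda\ge s'\}$, and they all lie in one component of $\{\lambda<s'\}$.

*Proof.* See Appendix D. ∎

Together they give the main result.

**Theorem 4 (Scaling limit).** For every $k$, jointly with $(\Delta_i)_{i\le k}\Rightarrow(\Gamma_i)_{i\le k}$,
$$\Big((np)^{\frac1{D-d}}\,\mathrm{LAPD}(\Delta_i,\Delta_j)\Big)_{i<j\le k}\ \Longrightarrow\ \Big(\max\{\xi_i,\ \xi_j,\ \Lambda(P_{\Gamma_i},P_{\Gamma_j})\}\Big)_{i<j\le k}.$$

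*Proof.* Let $s$ be an atom of neither $\xi_1$ nor $\Lambda(P_{\Gamma_1},P_{\Gamma_2})$. Compare $E=\{\mathrm{LAPD}(\Delta_i,\Delta_j)\le s\varepsilon\}$ with
$$E_K=\{|C_s(\Delta_i)|\ge K,\ |C_s(\Delta_j)|\ge K,\ \Lambda(P_{\Delta_i},P_{\Delta_j})<s\}.$$
By Appendix B, $(\Delta_i,\Delta_j)\Rightarrow(\Gamma_i,\Gamma_j)$, and the two limiting planes are almost surely distinct. By (1), a path of $O(\log n)$ steps from $\Delta_i$ moves the plane by $O(\varepsilon\log^2n)=o(1)$. So on $E$, up to probability $o(1)$, the common component has more than $C\log n$ simplices. Theorem 3 with $s'\downarrow s$ gives $\mathbb P(E\setminus E_K)\to0$.

The open set $\{\lambda<s\}$ has countably many components, each exhausted by the interiors of compact connected sets. Theorem 2 therefore gives $\lim_K\limsup_n\mathbb P(E_K\setminus E)=0$.

By Lemma 10, the events $\{|C_s(\Delta_i)|\ge K\}$ converge jointly, over $i$ and finitely many $s$, to the corresponding events for independent trees of books. As $K\to\infty$ those events decrease to $\{\xi_i\le s\}$ up to null sets. This identifies the limiting joint distribution function. ∎

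The limiting dendrogram is the deterministic cluster tree of $\lambda$, with each simplex attached as a leaf at its own random height $\xi$.

The denoising step of Chen et al. (2025) keeps the set $S_{\rm dns}$ of simplices that have at least $\kappa$ simplices within LAPD $\eta$, and then recomputes LAPD on $S_{\rm dns}$.

**Corollary 5 (Denoising).** Let $\eta=s\varepsilon$, $\kappa/\log n\to\infty$ and $\kappa=o(pn^{d+1})$.

1. For all but countably many $s$, $|S_{\rm dns}|/|S|\to\mathbb P(\xi_1\le s)$ in probability.
2. Let $s'>s$. With probability tending to $1$, all planes of $S_{\rm dns}$ lie in $\{\lambda<s'\}$, and the recomputed LAPD between different components of this set is at least $c/\log n$, which is much larger than $\eta$. Distances at most $\eta$ between surviving simplices are unchanged.

*Proof.* The set $S_{\rm dns}$ is the union of the components of $\mathcal G_S(s)$ of size at least $\kappa$. Part 2 follows from Theorem 3 and (1), since a step between different components moves the plane by at least $r$.

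For part 1, Theorem 4 shows that the probability that $C_s(\Delta_1)$ contains one of $\Delta_2,\dots,\Delta_k$ tends to $\mathbb P(\xi_1\le s)$ as $n\to\infty$ and then $k\to\infty$. Here we use that $\{\lambda<s\}$ has countably many components. Components of size below $\kappa=o(|S|)$ contribute $o(1)$ to this probability. Hence $\{|C_s(\Delta_1)|\ge\kappa\}$ and $\{|C_s(\Delta_1)|\ge K\}$ agree in the limit $n\to\infty$, $K\to\infty$. The frequency of the latter event concentrates, by Lemma 10 with two roots. ∎

In particular, the sorted nearest neighbor curve whose elbow Chen et al. use to choose $\eta$ converges, after rescaling, to the quantile function of $\xi_1$.

We now return to MMC.

**Assumption 3 (Noisy manifolds in clutter).** The sets $\mathcal M_1,\dots,\mathcal M_m$ are compact connected $C^2$ submanifolds of dimension $d$ without boundary, whose pairwise intersections have zero $d$-volume. The measure $\mu_j$ has a density on $\mathcal M_j$ bounded above and away from zero, and
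$$f=\sum_j\mu_j*\mathcal N(0,\sigma^2I)+f_0 .$$
The clutter density $f_0\ge0$ is continuous, vanishes at infinity, and may have any mass less than $1$.

After taking $n\to\infty$, we let $\sigma\to0$ with $\sigma\ll e\le\sqrt\sigma$. Label a point by its nearest manifold and a simplex by its first vertex. Let $\mathcal L$ be the limit of $\mathrm{LAPD}(\Delta_1,\Delta_2)/\varepsilon$, and let $\mathcal L_{ij}$ be $\mathcal L$ conditioned on the labels being $i$ and $j$. Let $\mathrm{err}(s)$ be the probability that exactly one of the events $\{\mathcal L\le s\}$ and $\{\text{the labels agree}\}$ occurs. This is the limiting pairwise error of cutting the dendrogram at $s\varepsilon$. Finally, put
$$\mathcal T_j=\{z+T_z\mathcal M_j:\ z\in\mathcal M_j\}\subset\mathbb A,\qquad s_*=\sigma e^{-D/b}.$$

**Theorem 6 (LAPD gap and common tangents).** Let Assumption 3 hold.

1. If $\mathcal T_i$ and $\mathcal T_j$ lie in the same component of $\bigcup_k\mathcal T_k$, in particular if $i=j$, then $\mathcal L_{ij}/s_*$ is tight and bounded away from $0$. Otherwise $\mathcal L_{ij}\ge c\,s_*(e/\sigma)^{1/b}$ with probability tending to $1$.
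2. If the $\mathcal T_j$ are pairwise disjoint and $s_*\ll s\ll s_*(e/\sigma)^{1/b}$, then $\mathrm{err}(s)\to0$. A majority vote over the $m$ largest components of $\mathcal G_S(s)$ then mislabels a vanishing fraction of the non-clutter points.
3. If two of the $\mathcal T_j$ meet, then $\inf_s\mathrm{err}(s)$ stays bounded away from $0$.

*Proof.* See Appendix F. ∎

**Remark.** The typical within-manifold distance has order $s_*\varepsilon=(\sigma/e)(npe^d)^{-1/b}$. It decreases with the sample size, unlike the worst-case bound given by the ratio of noise to edge length.

**Remark.** The obstruction in part 3 is not local. Two circles crossing at a right angle in the plane are merged, because paths can follow a common tangent line through the low-density region. When $b\ge2$, the sets $\mathcal T_j$ have dimension at most $d$ inside a homogeneous space of dimension $b(d+1)>2d$. They are then disjoint after almost every choice of rigid motions of the manifolds.

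## 5. Conclusion

LAPD uses only angles, yet it estimates the cluster tree of a density functional on the space of planes. This determines its scale, the effect of denoising, and when it separates curved manifolds.

Several cases remain open. The limit is taken with $f$ and $e$ fixed, and we give no rate. Merging along a distant common tangent may need very large samples. Densities with bounded support are not covered. Neither are the nearest neighbor selection rule and the case $p=1$, in which the same few points recur in many books and the local limit is no longer a branching process.

## Appendix A. The Branching Process

Fix $g$ and a level $s$. A *flag* $z=(\Delta,F)$ is a lifted simplex with a distinguished facet, and $A_z=A_\Delta$. Its *children* are the flags $(\Delta',F')$, where $\Delta'\ne\Delta$ is connected to $\Delta$ at level $s$ within the book on $F$, and $F'\ne F$. The component of the root consists of $d+1$ independent copies of this branching process.

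A flag is *on* a set of vertices $G$ if $G\subset F$. The *process on $G$* keeps only such flags. A process *survives* if its total progeny is infinite.

Call an apex *admissible* for $z$ if its page can be joined directly to $\Delta$. This means any valid apex for $W^2$, and any valid apex opposite to $\Delta$ for $W^1$. Let $a_g(z)$ be the $\nu_F$-mass of the admissible apexes, and let $a_1(z)$ be the same quantity for $g\equiv1$. Both are continuous in $z$. With the Euclidean norm of $(\nabla A,A(0))$ as the norm on affine maps, define
$$Y(R)=\{z:\text{base}\subset \bar B(0,R),\ a_1(z)\ge1/R\},\qquad Z(R)=\{z\in Y(R):\|A_z\|\le R\}.$$
Write $Y^\circ,Z^\circ$ for the versions with strict inequalities. The set $Z(R)$ is compact, and so is the set of bases in $Y(R)$.

On bounded sets of $u$, the intensity (2) is continuous in total variation as a function of $F$ and of $g$ in the supremum norm. So a graph ball of fixed radius about the root depends continuously in law on the root and on $g$. In particular, the probability of finding a finite configuration specified by open conditions is lower semicontinuous. We refer to this as *continuity*.

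A *strict step* replaces one vertex of a lifted simplex by a point on the other side of the opposite facet. We require that its weight be less than $s$ and that the constraints on the new edges and on the volume hold strictly. For $|G|\le d-1$, let $\mathrm{Lk}(G)$ be the set of lifted simplices containing $G$ in which all constraints are strict, except possibly for edges inside $G$.

**Lemma 7 (Chains).** Let $z=(\Delta,F)$ and $z'=(\Delta',F')$ be flags on $G$, with $a_1(z)>0$ and $\Delta'\in\mathrm{Lk}(G)$. There is a chain of strict steps from $\Delta$ to $\Delta'$ that keeps $G$, replaces every other vertex of $\Delta$, starts across $F$, and does not end across $F'$. Consequently, the process on $G$ started at $z$ hits each set of flags on $G$ of positive Lebesgue measure with positive probability.

*Proof.* The first step exists because $a_1(z)>0$. Once the volume constraint is strict, any vertex can be replaced in a strict step by a point near its mirror image, since the distances to the other $d$ vertices are local coordinates. Replacing the vertices outside $G$ in turn leads into $\mathrm{Lk}(G)$.

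Within $\mathrm{Lk}(G)$ steps are reversible. We may mirror a vertex within the graph of the current affine map, at weight $0$, and then bring it back to any nearby position. The communicating classes are therefore open.

The Gram matrix is linear in the squared edge lengths, and $\log\det$ is concave on positive definite matrices. So the shapes in $\mathrm{Lk}(G)$ form a convex set, dense among the valid shapes containing $G$. Ordered bases of a given shape differ by an isometry fixing the base of $G$. Hence $\mathrm{Lk}(G)$, with ordered vertices, has two components, distinguished by orientation. Mirroring a vertex changes the orientation, so there is a single class. To meet the condition on the last step, mirror and restore a vertex of $F'\setminus G$.

For the last claim, take $z'$ to be a density point of the given set. The conditions on the chain are open in its new vertices. By the Mecke formula, the expected number of such chains that end in the set is positive. ∎

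**Lemma 8 (Mean offspring).** There are $R_1\le R_2$ and $C$ with the following properties, which also hold for the process on $G$.

1. A flag outside $Y(R_1)$ has at most $1/2$ children on average.
2. For a flag in $Y(R_1)$, the mean number of children is at most $C$ times the mean number in $Y^\circ(R_2)$. If it has infinitely many children, then almost surely infinitely many lie in $Y^\circ(R_2)$.

*Proof.* Along a path from $\Delta$ within its book, all odd-numbered pages are admissible. The expected number of self-avoiding paths of length $j$ is thus at most $C^ja_g(z)^{\lceil j/2\rceil}$. Outside $Y(R_1)$, $a_g$ is uniformly small when $R_1$ is large. This proves part 1.

On $Y(R_1)$ we have $a_g\ge c$. Condition on the coordinates $u$, and for $W^1$ also on the sides. This determines the graph of the book. The admissible apexes $y$ are then independent with uniformly bounded densities. Each has probability at least $1/2$ of exceeding the volume constraint by a fixed margin. By compactness, all flags of such a page lie in $Y^\circ(R_2)$ for a suitable $R_2$.

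A connected page that is not admissible lies within distance $s$ of an admissible page that is connected without it. By the Mecke formula, the mean number of the former is at most $C$ times that of the latter. ∎

**Lemma 9 (Stable recurrence).** Let $s>\lambda(g)$.

1. There are $R$, $\theta_0>0$ and a nonempty open set $O\subset Z(R)$ of strictly valid flags with the following property. For all $g'$ near $g$, each flag of $O$ has infinitely many descendants in $Z(R)$ with probability at least $\theta_0$. In particular, $\lambda$ is upper semicontinuous.
2. Almost surely, if the component of the root is infinite, then it has infinitely many flags in $Z(R')$ for some $R'$.

*Proof.* **Step 1: survival from a set of positive measure.** We find $G$, with $|G|\le d-1$, such that the process on $G$ survives with positive probability from a set of flags on $G$ of positive measure. Choose $s_1\in(\lambda(g),s)$, so that some flag survives with positive probability at level $s_1$.

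Suppose first that some flag has infinitely many children at level $s_1$ with positive probability. This probability is an increasing function of $s_1^b$ times the two masses that $\nu_F$ gives to the sides of $F$. These masses are positive and continuous. All nearby flags therefore survive with positive probability at level $s$, and we take $G=\emptyset$.

Otherwise, survival at level $s_1$ produces an infinite line of descent. Let $G$ be the set of vertices that this line eventually keeps forever. Successive facets on the line differ, so $|G|\le d-1$, and every other vertex is eventually dropped. By countable additivity there are a flag $z_0$, a set $G$ and an integer $j$ such that the following has positive probability: $z_0$ has a descendant on $G$ in generation $j$, whose vertices outside $G$ are all new, and from which the process on $G$ survives. The intensity of these new vertices is absolutely continuous, which gives the claim.

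**Step 2: growth in a compact set of bases.** By Lemma 7, the process on $G$ survives with positive probability from every flag $z$ on $G$ with $a_1(z)>0$. Let $U_k$ be the mean size of its generation $k$, and let $V_k$ be the mean number of those flags in $Y^\circ(R_2)$.

Every flag is childless with probability at least $c$. On survival, the generation sizes thus almost surely tend to infinity, or one of them is infinite. Hence $\sup_kU_k=\infty$. Lemma 8 gives $U_{k+1}\le U_k/2+CV_{k+1}$, so $\sup_kV_k=\infty$.

**Step 3: steering.** The displacement $A_{z'}-A_z$ of a descendant $z'$ on $G$ lies in the space $\mathcal A_G$ of affine maps vanishing on the base of $G$. Fix $z\in Y(R_2)$ on $G$ and a unit vector $v\in\mathcal A_G$.

Replacing every $u$ by $-u$ preserves the law and the bases, and reverses all displacements. So at least half of $V_k$ comes from flags with $\langle A_{z'}-A_z,v\rangle\le0$. Each of these may in turn have a descendant on $G$ in $Y^\circ(R_2)$ whose further displacement along $v$ is less than $-1$. By Lemma 7, continuity and compactness, this happens within a bounded number of generations with probability bounded below.

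Hence there are $k$ and $L$ such that
$$\mathbb E\min\{H,L\}>2,\tag{3}$$
where $H$ counts the descendants $z'$ on $G$ in generation $k$ that are within graph distance $L$, lie in $Y^\circ(R_2)$, and satisfy $\langle A_{z'}-A_z,v\rangle<-1$.

**Step 4: perturbation.** By continuity, (3) is an open condition on $g$, $v$ and the base of $z$ with its marked subset $G$. By compactness, one $L$ and finitely many $k$ serve all $g'$ near $g$, all $G'$ whose base is near that of $G$, all $z\in Y(R_2)$ on $G'$, and all unit $v\in\mathcal A_{G'}$. The displacements counted in (3) have norm at most some $M$.

Start from such a flag, with affine map $A_0$, and define an embedded process. A flag with affine map $A$ takes $v$ in the direction of $A-A_0$ (any $v$ if $A=A_0$) and keeps $\min\{H,L\}$ of the flags counted by $H$. Their affine maps $A'$ satisfy
$$\|A'-A_0\|^2\le\|A-A_0\|^2-2\|A-A_0\|+M^2 .$$
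The embedded process therefore stays within $M^2+M$ of $A_0$. By convexity and (3),
$$\mathbb E(1-1/L)^{\min\{H,L\}}\le1-\tfrac2L\big(1-(1-1/L)^L\big)\le1-1/L ,$$
so it survives with probability at least $1/L$. Strictly valid flags are dense, so the permitted starting flags contain a bounded open set $O$ of them. This proves part 1.

**Step 5: proof of part 2.** The law of the process is invariant under adding a fixed affine map. By part 1, Lemma 7 and compactness, each flag in $Y(R_2)$ has probability at least $c$ of having infinitely many descendants in some $Z(R')$. By Lévy's zero–one law, if this never happens, then almost surely only finitely many flags of $Y(R_2)$ appear. By Lemma 8, all generations are then finite and the process dies out. ∎

## Appendix B. Local Convergence

Boxes of arbitrary orientation in $\mathbb R^D$ form a VC class. By the relative Vapnik–Chervonenkis inequalities (see Bousquet et al., 2004), with probability tending to $1$ every such box $J$ satisfies
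$$\big|\,|X\cap J|-n\textstyle\int_Jf\,\big|\le C\Big(\sqrt{n\log n\int_Jf}+\log n\Big).\tag{4}$$
From now on $X$ is an arbitrary deterministic set satisfying (4), and only $S$ is random.

A *frame* is an isometry $\varphi:\mathbb R^d\times\mathbb R^b\to\mathbb R^D$. Its plane is $\varphi(\mathbb R^d\times\{0\})$, and we put $g_\varphi(y)=f(\varphi(y,0))$. The point $\varphi(y,\varepsilon w)$ has *coordinates* $(y,w)$. Since $np\varepsilon^b=1$ and $p\log n\to0$, (4) has two consequences.

First, if $\varphi_n\to\varphi$, then in the coordinates of $\varphi_n$,
$$p\sum_{x\in X}\delta_{(y,w)}\to g_\varphi(y)\,dy\,dw\quad\text{vaguely}.\tag{5}$$
Second, uniformly over valid $\Delta\subset X$ and $x\in\Delta$,
$$p\cdot\#\{\text{valid neighbors of }\Delta\text{ at weight}\le s\varepsilon\}\le Cs^b\sup_{B(x,Ce)}f+o(1).\tag{6}$$

**Lemma 10 (Local limit).** Let $\varphi_n\to\varphi$, and let $\Delta^{(n)}\subset X$ be valid simplices whose coordinates converge to a lifted simplex $\Delta$. Add $\Delta^{(n)}$ to $S$. For each $L$, the graph ball of radius $L$ about it in $\mathcal G_S(s)$, written in coordinates and with weights divided by $\varepsilon$, converges in law to the ball about $\Delta$ at level $s$ of the tree of books for $g_\varphi$. Finitely many roots with distinct limiting planes have independent limits. Retention probability $tp$ gives the same statement for $tg_\varphi$.

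*Proof.* For valid simplices with bounded coordinates, edge lengths and volumes differ from those of the base by $O(\varepsilon^2)$. The projection onto the direction of the graph of $\varepsilon A$ is
$$\begin{pmatrix}I&\varepsilon\nabla A^{\top}\\ \varepsilon\nabla A&0\end{pmatrix}+O(\varepsilon^2).$$
Hence $\min\{\theta,\pi-\theta\}/\varepsilon$ converges to $\|\nabla A-\nabla A'\|$, locally uniformly. Moreover $\theta\to\pi$ exactly when the bases lie on opposite sides.

Reveal the simplices of $S$ one facet at a time. Only apexes with bounded coordinates matter. By (5), the retained apexes on each facet converge to its book, because the boundaries of the constraints on a new apex are null sets. At each stage finitely many points have been seen, and one of them recurs as a new apex with probability $O(p)$. Apart from this event, different facets test different simplices and create no further adjacencies. Roots with distinct limiting planes test disjoint sets of simplices. ∎

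The size $|S|$ concentrates about its mean, which has order $pn^{d+1}$. So sampling $\Delta_1,\dots,\Delta_k$ from $S$ is equivalent, up to $o(1)$ in total variation, to sampling valid simplices of $X$ and adding them to $S$. By (4) these simplices converge in law to $\Gamma_1,\dots,\Gamma_k$, and Lemma 10 applies to them.

## Appendix C. Proof of Theorem 2

Write $N=1/p$, so that $N/\log n\to\infty$. Fix $\zeta>0$. By upper semicontinuity, we can choose $\gamma\in(0,\zeta)$ such that $s_0=(1-\gamma)^{1/b}s$ satisfies
$$\max_{\mathcal K}\lambda<s_0,\qquad\mathbb P(s_0\le\xi_1\le s)<\zeta .$$
Write $S=S^0\cup S^1$, where $S^0$ and $S^1$ are independent, with retention probabilities $(1-\gamma)p$ and at least $\gamma p$.

For a plane $Q$, take a frame of $Q$ with origin $o_Q$. The *block* $Z_Q(R)$ consists of the flags of valid simplices of $X$ whose coordinates satisfy the three inequalities defining $Z(R)$, with $a_1$ computed from the true shape. It does not depend on the choice of frame. For $Q\in\mathcal K$ it involves at most $C_RN$ points.

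A flag of $S^0$ in a block is *$K$-rich* if its component in $\mathcal G_{S^0}(s)$ contains at least $K$ flags of that block. An event holds *with overwhelming probability* if it fails with probability smaller than every power of $1/n$, uniformly in $Q\in\mathcal K$.

We use two standard inequalities.

* **Talagrand (1995).** In a product space, $\mathbb P(E)\,\mathbb P(d_T(\omega,E)\ge t)\le\exp(-t^2/4)$, where $d_T(\omega,E)=\sup_{\|\alpha\|=1}\inf_{\omega'\in E}\sum_{i:\omega_i\ne\omega_i'}\alpha_i$.
* **Janson** (Janson et al., 2000, Theorem 2.14). Consider a family of sets and a binomial random subset of their union. Let $\mu$ be the expected number of members it contains. Let $\mu_2$ be the expected number of ordered intersecting pairs of members, possibly equal, that it contains. Then it contains no member with probability at most $\exp(-\mu^2/(2\mu_2))$.

**Lemma 11 (Many rich flags).** There are $R_0,\delta_0>0$ such that, for every $K$, with overwhelming probability $Z_Q(R_0)$ contains at least $\delta_0N^d$ flags that are $K$-rich.

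*Proof.* The frames over $\mathcal K$ form a compact set. Cover it by finitely many of the neighborhoods from Lemma 9(1), applied to $(1-\gamma)g_\varphi$, and let $R_0$ exceed all the resulting radii. It suffices to prove the bound along sequences of frames that converge.

Let $T$ count the flags of $S^0$ in the block that have at least $K$ flags of the block within graph distance $L$. By Lemmas 9 and 10, (5) and Fatou's lemma, $\mathbb ET\ge4\delta_0N^d$ for large $L$ and $n$. Here $\delta_0$ depends on neither $K$ nor the limiting frame. Also $T$ is dominated by $(d+1)\,\mathrm{Bin}(CN^{d+1},p)$, so the Paley–Zygmund inequality gives $\mathbb P(T\ge2\delta_0N^d)\ge c$.

Let $T_2$ count the ordered pairs of flags of $S^0$ in the block at graph distance at most $2L$. By (6), $\mathbb ET_2\le C_LN^d$. So with probability at least $c/2$, the configuration $\omega$ has $T\ge2\delta_0N^d$ and $T_2\le CN^d$.

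For each flag counted by $T$ in such an $\omega$, choose a witness of at most $KL+1$ simplices. Let $\alpha_\Delta$ be the number of witnesses containing $\Delta$. Then $\sum\alpha_\Delta^2\le(KL+1)T_2\le CN^d$. Any configuration with $T<\delta_0N^d$ differs from $\omega$ on a set of $\alpha$-weight at least $\delta_0N^d$. Talagrand's inequality gives $\mathbb P(T<\delta_0N^d)\le C\exp(-cN^d)$. ∎

**Lemma 12 (Merging).** For all $R,\delta>0$ and all large $K$, with overwhelming probability one component of $\mathcal G_S(s)$ contains all but $\delta N^d$ of the $K$-rich flags of $Z_Q(R)$.

*Proof.* Take two flags of $Z(R)$, with facets $F$ and $F'$. Apply Lemma 7 with $G=\emptyset$ to lead both to the same strictly valid simplex, and join the two chains. The intermediate simplices form a path of some length $\ell$. Treating the vertices introduced at different steps as distinct, each simplex of the path brings one new vertex. The path thus has $d+\ell$ vertices, of which $2d$ belong to $F\cup F'$.

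All conditions on the path are open, except the constraints on edges inside $F$ or $F'$, which hold for any valid flags. By compactness and (5), any two flags of $Z_Q(R)$ with disjoint facets are therefore joined by at least $cN^{\ell-d}$ such paths in $X$, with weights below $s\varepsilon$. Here $\ell$ is bounded, and all the paths lie in a set of $CN$ points.

Now fix two sets of flags of the block, each having at least $\delta'N^d$ distinct facets. For some $\ell$, at least $cN^{d+\ell}$ paths join the two sets. The expected number of them contained in $S^1$ is $\mu\ge cN^d$. Any $j$ simplices of a path span at least $d+j$ vertices, so
$$\mu_2\le C\sum_{j=1}^{\ell}N^{2(d+\ell)-(d+j)}p^{2\ell-j}\le CN^d .$$
By Janson's inequality, $S^1$ fails to join the two sets with probability at most $\exp(-c_1N^d)$, where $c_1>0$ depends on $R$ and $\delta'$ but not on $K$ or $Q$.

With overwhelming probability, $S^0$ has two further properties. First, it has at most $CN^d$ flags in the block. Second, any $\delta N^d/3$ of them have at least $\delta'N^d$ distinct facets, provided $\delta'$ is small. Indeed, there are at most $(C/\delta')^{\delta'N^d}$ sets of $\delta'N^d$ facets. By the binomial tail bound, each carries $\delta N^d/3$ flags with probability at most $(C\delta'/\delta)^{\delta N^d/(3d+3)}$.

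Condition on such an $S^0$. The rich flags lie in at most $CN^d/K$ components of $\mathcal G_{S^0}(s)$. If the conclusion fails, these components can be split into two classes that $S^1$ does not join, each holding at least $\delta N^d/3$ rich flags. The probability of this is at most $2^{CN^d/K}\exp(-c_1N^d)$, which is at most $\exp(-c_1N^d/2)$ for large $K$. ∎

*Proof of Theorem 2.* Call $\Delta\in S$ *good* if one of its flags is $K$-rich in $Z_{P_\Delta}(R)$. By Lemmas 9(2) and 10, there is $R$ such that for every $K$,
$$\liminf_n\mathbb P(\Delta_1\text{ is good})\ge\mathbb P(\xi_1<s_0)-2\zeta .$$
Choose $K_0$ with $\limsup_n\mathbb P(|C_s(\Delta_1)|\ge K_0)\le\mathbb P(\xi_1\le s)+\zeta$. When $K\ge(d+1)K_0$, a good simplex has $|C_s|\ge K_0$. Hence
$$\limsup_n\mathbb P(|C_s(\Delta_1)|\ge K_0,\ \Delta_1\text{ is not good})\le4\zeta.\tag{7}$$

Let $\mathcal Q$ be a maximal $\varepsilon$-separated subset of $\mathcal K$. Then $|\mathcal Q|\le C\varepsilon^{-b(d+1)}$, so $|\mathcal Q|N^d\le C|S|$ with probability tending to $1$. Choose $R'$ such that $Z_P(\max\{R,R_0\})\subset Z_Q(R')$ whenever $P,Q\in\mathcal K$ are within $3\varepsilon$.

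Apply Lemma 12 with $R'$, a small $\delta<\delta_0/2$ and a large $K$, and apply Lemma 11 with this $K$. With probability tending to $1$, both conclusions hold at every $Q\in\mathcal Q$. Let $\mathcal C_Q$ be the component given by Lemma 12.

If $Q,Q'\in\mathcal Q$ are within $3\varepsilon$, the $\delta_0N^d$ rich flags of $Z_Q(R_0)$ are rich in both $Z_Q(R')$ and $Z_{Q'}(R')$. Hence $\mathcal C_Q=\mathcal C_{Q'}$. Since $\mathcal K$ is connected, all the $\mathcal C_Q$ coincide. This one component contains every good simplex with plane in $\mathcal K$, apart from at most $\delta N^d|\mathcal Q|\le\zeta|S|$ exceptions. With (7), the upper limit of the probability in Theorem 2, taken at $K_0$, is at most $10\zeta$. ∎

## Appendix D. Proof of Theorem 3

The following lemma is the argument of Vanneuville (2023), written for site percolation on an arbitrary finite graph.

**Lemma 13.** Let $C(v)$ be the open cluster of $v$ when $v$ is forced open. Suppose that $\mathbb P_{p'}(|C(v)|\ge K)\le\gamma/2$ for all $v$. Then for $p=(1-\gamma)p'$ and all $v,k$,
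$$\mathbb P_p(|C(v)|\ge k)\le(1-\gamma)^{-1}\exp\big(-\gamma k/(2K)\big).$$

*Proof.* Mark each vertex independently with probability $\gamma/(2K)$. Under $\mathbb P_{p'}$, each $C(v)$ is free of marks with probability at least $1-\gamma$. Fix $o$ and let $E$ be the event that $C(o)$ has no mark.

Explore $C(o)$ one vertex at a time. Condition on the states found so far, and let $v$ be the next vertex. For $E$ to hold with $v$ open, it suffices that $E$ holds with $v$ closed and that the cluster of $v$ among the unexplored vertices has no mark. Both events are decreasing. By the Harris inequality,
$$\mathbb P(E\mid v\text{ open})\ge(1-\gamma)\,\mathbb P(E\mid v\text{ closed})\ge(1-\gamma)\,\mathbb P(E).$$
Given $E$ and the past, each explored vertex is thus open with probability at least $p$. Therefore
$$\mathbb P_p(|C(o)|\ge k)\le\mathbb P_{p'}(|C(o)|\ge k\mid E)\le\frac{(1-\gamma/(2K))^k}{1-\gamma}.\qquad∎$$

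**Lemma 14.** Let $\mathcal K\subset\mathbb A$ be closed, with $\inf_{\mathcal K}\lambda>s$. Let $\mathcal H_r$ be the set of valid simplices of $X$ that have their plane within $2r$ of $\mathcal K$ or are not contained in $B(0,1/r)$. There are $r,C>0$ such that, for large $n$, the cluster of any forced simplex in the restriction of $\mathcal G_S(s)$ to $\mathcal H_r$ has at least $k$ simplices with probability at most $C\exp(-k/C)$.

*Proof.* Choose $\gamma$ with $(1-\gamma)^{-1/b}s<\inf_{\mathcal K}\lambda$. We check the hypothesis of Lemma 13 for $p'=p/(1-\gamma)$.

If it fails for all $r$ and $K$, there are $n_j\to\infty$ and simplices in $\mathcal H_{1/j}$ whose clusters have size at least $j$ with probability above $\gamma/2$. By (6) these simplices stay bounded, since otherwise they would be isolated with probability tending to $1$ along a subsequence. So a subsequence converges to a valid simplex in a plane $P\in\mathcal K$. By Lemma 10, its component at level $s$ for $f|_P/(1-\gamma)$ is infinite with probability at least $\gamma/2$. This contradicts the choice of $\gamma$. ∎

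*Proof of Theorem 3.* The set $\mathcal K=\{\lambda\ge s'\}$ is closed by Lemma 9. By Lemma 14 and a union bound, with probability tending to $1$ all clusters inside $\mathcal H_r$ have at most $C\log n$ simplices.

Every simplex of a larger component of $\mathcal G_S(s)$ is then within $C\log n$ steps of a simplex outside $\mathcal H_r$. That simplex lies in $B(0,1/r)$, and its plane is more than $2r$ from $\mathcal K$. So the component lies in $B(0,C'\log n)$. By (1), its planes are at distance at least $2r-O(\varepsilon\log^2n)\ge r$ from $\mathcal K$. Planes of adjacent simplices are $o(1)$ apart, so they lie in the same component of $\mathbb A\setminus\mathcal K$. ∎

## Appendix E. Proof of Proposition 1

**Lower bound.** By (2), $\nu_F(\mathbb R^d)\le Ce^b\rho(P)$. The expected number of self-avoiding paths of length $j$ from the root is therefore at most $(Cs^be^b\rho(P))^j$. This tends to $0$ when $s<ce^{-1}\rho(P)^{-1/b}$.

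**Upper bound.** We prove a stronger statement. Suppose $\Delta\subset P$ is strictly valid and $f\ge g_0$ on $P\cap B(x,3e/q)$ for some $x\in\Delta$. Then
$$\mathbb P\big(\xi(\Delta)>t(g_0e^D)^{-1/b}\big)\to0\quad\text{as }t\to\infty,\tag{8}$$
uniformly as long as $\Delta/e$ stays in a compact set of strictly valid shapes.

By scaling, take $e=g_0=1$. Place small balls about the vertices of $\Delta$ and about their mirror images. Consider a flag with one vertex in each of the first $d+1$ balls. With probability tending to $1$, its book contains a page with apex in the mirrored ball and two pages with apex in the original ball, all with $\|u\|\le t/2$. It then has at least two children of the same kind at level $t$. Comparison with a Galton–Watson process proves (8).

For $W^2$ and $b\ge2$, choose a ball of radius $ce$ in $P$ with mass at least $c\rho(P)$. Place the apex of a regular simplex with edge $e(1+1/q)/2$ at its center. The book on the opposite facet is a random geometric graph in $\mathbb R^b$ with intensity at least $ce^b\rho(P)$. For $b\ge2$, such a graph percolates once $s^b$ times its intensity exceeds a constant (Meester and Roy, 1996).

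**Continuity.** Lemma 9 gives upper semicontinuity. If $\lambda(P)>s$, apply Lemma 14 with $\mathcal K=\{P\}$. By Lemma 10, its tail bound passes to the tree of books of every strictly valid root in a plane $Q$ within $r$ of $P$. By continuity it passes to every valid root. Hence $\lambda(Q)\ge s$, which proves lower semicontinuity. ∎

## Appendix F. Proof of Theorem 6

Constants here do not depend on $\sigma$ or $e$. We use that $\mu_j(B(x,r))\le Cr^d$ for all $x,r$, with a matching lower bound for $x\in\mathcal M_j$ and small $r$. It follows that $f\le C\sigma^{-b}$ everywhere, and $f\ge c_t\sigma^{-b}$ within distance $t\sigma$ of a manifold.

**Step 1: a typical simplex.** Draw $d+1$ independent points from $f$. For each $j$, with probability at least $ce^{d^2}$ they all come from $\mathcal M_j$ and form a valid simplex. In comparison, the probability that they form a valid simplex with one of the following defects is small.

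* Some vertex is clutter: $O(e^{d^2+b})$.
* Some noise vector is longer than $t\sigma$: at most $Ce^{d^2}\exp(-ct^2)$.
* The first vertex is within $\beta$ of two manifolds: at most $\omega(\beta)e^{d^2}$.
* The shape, rescaled by $e$, is within $\beta$ of an invalid shape: at most $\omega(\beta)e^{d^2}$.

The last two bounds hold for small $\sigma$, with $\omega(\beta)\to0$ as $\beta\to0$. The third uses that the intersections have zero volume. The fourth uses that, given the first vertex and the noise, the rescaled tangential coordinates of the other vertices have density at most $Ce^{d^2}$ and determine the shape up to $o(1)$.

So for each $\delta>0$ there is $t$ such that the following holds with probability at least $1-\delta$. All vertices of $\Gamma_1$ have the same label $j$ and lie within $t\sigma$ of $\mathcal M_j$, and $\Gamma_1/e$ lies in a fixed compact set of strictly valid shapes. Each label has probability at least $c$.

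**Step 2: planes near a tangent plane.** For such a $\Gamma_1$, let $T$ be the tangent plane at the point $z\in\mathcal M_j$ nearest its first vertex. Since $e^2\le\sigma$, the plane $P_{\Gamma_1}$ is the graph over $T$ of an affine map $A$ with $|A|\le C_t\sigma$ on $T\cap B(z,10e/q)$.

Over this ball, the graphs of $\alpha A$ for $0\le\alpha\le1$ stay within $C_t\sigma$ of $\mathcal M_j$, so $f\ge c_t\sigma^{-b}$ on them. Proposition 1 gives $\Lambda(P_{\Gamma_1},T)\le C_ts_*$. It also gives $\lambda\le Cs_*$ on each of the path-connected sets $\mathcal T_j$. By (8), $\xi_1/s_*$ is tight. Since $f\le C\sigma^{-b}$, we have $\lambda\ge cs_*$ everywhere. This proves the first claim of part 1.

**Step 3: planes far from all tangent planes.** The components of $\bigcup_k\mathcal T_k$ are compact and finite in number. A path between two of them therefore contains a plane $P$ at a fixed positive distance from $\bigcup_k\mathcal T_k$. By compactness there is $r'>0$ such that, at every point of $\mathcal M_j$ within $r'$ of $P$, the largest principal angle between $P$ and the tangent plane is at least $r'$.

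Fix $x\in P$. The set $\mathcal M_j\cap B(x,2e)$ lies in a graph over a $d$-ball of radius $4e$. On this graph, some coordinate normal to $P$ has derivative at least $cr'$ in a fixed direction. The contribution of this set to $\int_{P\cap B(x,e)}f$ is thus at most
$$C\sigma^{-b}\int_{B(x,2e)}\exp\Big(-\frac{\operatorname{dist}(z,P)^2}{2\sigma^2}\Big)\mu_j(dz)\le C\sigma^{1-b}e^{d-1}.$$
The rest of $\mathcal M_j$ contributes at most $Ce^d\sigma^{-b}\exp(-ce^2/\sigma^2)$, and the clutter at most $Ce^d$. Hence $\rho(P)\le C\sigma^{1-b}e^{d-1}$, and Proposition 1 gives $\lambda(P)\ge cs_*(e/\sigma)^{1/b}$. Step 2 and the ultrametric inequality for $\Lambda$ complete part 1.

**Step 4: proof of part 2.** Part 1 gives $\mathrm{err}(s)\to0$. By Theorem 4, the $m$ largest components then match the $m$ label classes, up to a vanishing fraction of $S$. By Step 1, all but a vanishing fraction of the simplices cast a correct vote at each of their vertices.

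With probability tending to $1$, a sample point within $t\sigma$ of a manifold belongs to at least $cpn^de^{d^2}\ge c|S|/n$ simplices of $S$. If it is mislabeled, at least half of these simplices fail to cast a correct vote. Only a vanishing fraction of such points can therefore be mislabeled. Letting $t\to\infty$ covers the non-clutter points.

**Step 5: proof of part 3.** Suppose $\mathcal T_i\cap\mathcal T_j\ne\emptyset$ with $i\ne j$. By part 1 there is $t$ such that $\mathbb P(\mathcal L_{ij}\le ts_*)\ge1/2$ for all small $\sigma$. Hence $\mathrm{err}(s)\ge c$ for $s\ge ts_*$.

On the other hand, given $\Gamma_1$ and $\Gamma_2$, the root $\Gamma_1$ is isolated at level $ts_*$ with probability at least $\exp(-Ct^b)$. The labels agree with probability at least $1/m$. Hence $\mathrm{err}(s)\ge\exp(-Ct^b)/m$ for $s<ts_*$. ∎
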